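# A product law for the recovery of vectors that are sparse in two bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many linear measurements are needed to robustly recover vectors of $\mathbb C^N$ that are $s$-sparse and have a $t$-sparse Fourier transform, both supports being unknown. First, we show that the compression ratios of the two structures multiply, so that about $st/N$ noninflating measurements suffice. This can be exponentially fewer than either structure requires alone. Next, we prove that such vectors have only $\exp(C(st/N)\ln^5N)$ possible supports, and we deduce that two passes of iterative hard thresholding recover all of them from $C(st/N)\ln^6N$ measurements. Finally, we give lower bounds that match up to logarithmic factors. The upper bounds extend to any two incoherent bases and to approximately sparse vectors.

*Key words and phrases:* simultaneously structured models, compressive sensing, uncertainty principle, metric entropy, shattering, iterative hard thresholding.

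## 1 Introduction and Main Result

Let $N\ge2$ and $s,t\in[\![1:N]\!]$, and let $U\in\mathbb C^{N\times N}$ be a unitary matrix with entries of modulus at most $\mu$. We call $x\in\mathbb C^N$ *doubly sparse* if $x$ is $s$-sparse and $Ux$ is $t$-sparse. The main examples are the discrete Fourier and Walsh–Hadamard matrices, for which $\mu=1/\sqrt N$. By the uncertainty principle [5, 6], nonzero doubly sparse vectors can exist only if
$$K:=\mu^2st\ge1,$$
which we assume throughout. Following Foucart, Minner, and Needham [7], we look for a matrix $A\in\mathbb C^{m\times N}$ and a map $\Delta:\mathbb C^m\to\mathbb C^N$ such that, with constants $\kappa$ and $D$,
$$\|Ax\|_2\le\kappa\|x\|_2\qquad\text{and}\qquad\|x-\Delta(Ax+e)\|_2\le D\|e\|_2\tag{1}$$
for all doubly sparse $x$ and all $e\in\mathbb C^m$. The first condition says that the measurements are *noninflating*, and the second that recovery is robust and uniform. Using one structure only, (1) is achievable with $m$ of the order of
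$$m_s:=s\ln(eN/s)\qquad\text{or}\qquad m_t:=t\ln(eN/t).$$

The question behind [7] is whether two simultaneous structures are worth more than the better of the two. For sparsity and disjointedness, its authors concluded that they are not. Oymak, Jalali, Fazel, Eldar, and Hassibi [13] reached the same verdict for combinations of convex relaxations. For doubly sparse vectors, Oymak and Hassibi [12] showed that $O(\max\{s,t\}\ln\ln N)$ Gaussian measurements recover a fixed vector with periodic supports of comparable sizes. They observed that their convex program still needs order $\sqrt N$ measurements for a Dirac comb, and they asked whether a greedy algorithm could do better. We know of no robust guarantee for the whole model with $m\ll\min\{s,t\}$. Our main result shows that far fewer measurements are enough.

**Theorem 1.** Robust uniform recovery of doubly sparse vectors is achievable from a number of noninflating measurements of the order of
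$$m_{s\&t}:=\mu^2m_sm_t=K\ln\left(\frac{eN}s\right)\ln\left(\frac{eN}t\right).\tag{2}$$
It is achievable by a polynomial-time algorithm from $O(K\ln^6(eN))$ noninflating measurements. Conversely, let $N,s,t$ be powers of two. For the Fourier and Walsh–Hadamard matrices, order $K\ln(eN/\min\{s,t\})$ is necessary. For the Walsh–Hadamard matrix with $st\asymp N$, order $m_{s\&t}$ is necessary.

When $\mu=1/\sqrt N$, formula (2) reads
$$\frac{m_{s\&t}}N=\frac{m_s}N\cdot\frac{m_t}N,$$
so the minimum found in [7] is replaced by a product. For $s=t=\sqrt N$, each structure alone requires order $\sqrt N\ln N$ measurements, while $O(\ln^2N)$ suffice for the two together. The theorem also applies to the two structures of [7] when they are placed in different bases. If $x$ is $s$-sparse and its Fourier transform is $d$-disjointed with $1\le d<s$, then $t=\lceil N/(d+1)\rceil$ shows that $O(m_s\ln(ed)/d)$ measurements suffice.

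The efficient algorithm rests on a structural result, Theorem 7. Landau and Pollak [10] showed that signals concentrated on *known* time and frequency intervals lie near a space whose dimension is about the time–bandwidth product, here $K$. We prove a version for *unknown* sets. There are $\exp(CK\ln^5(eN))$ subspaces of dimension at most $2K$ such that the distance from any vector to one of them is at most a constant times its sparsity defect. Moreover, doubly sparse vectors have at most that many supports.

The closest earlier result we know is due to Haviv and Regev [9]. For the Walsh–Hadamard matrix, they bounded the number of doubly sparse vectors with entries in $\{-1,0,1\}$ by $2^{O(K\ln N\ln t)}$. Their sampling argument is a form of Maurey's empirical method [3], which also underlies our Lemma 3. Such arguments do not detect very small entries, and overcoming this is the main difficulty in Theorem 7. Composing two measurement maps and decoding in two stages is an idea that Bahmani and Romberg [2] used for sparse low-rank matrices.

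Two questions remain open here. The upper bound (2) and the lower bound may differ by a factor $\ln(eN/\max\{s,t\})$. Also, the efficient algorithm uses a structured random matrix, and we do not know one for Gaussian matrices. Note that some restriction is needed in the lower bound: for the Fourier matrix of prime order, the exact model is trivial when $s+t\le N$ [14]. For this reason, we prove the upper bounds for approximately sparse vectors as well.

Section 2 establishes covering estimates, and Section 3 counts the supports. Section 4 derives the two upper bounds of Theorem 1. Section 5 contains the lower bounds, and it shows that the benefit disappears if one insists on the customary $\ell_1$ form of stability.

## 2 Preliminary Considerations on Doubly Sparse Vectors

The letters $C,c$ denote positive absolute constants whose values may change, and $L:=\ln(eN)$. It is convenient to treat both bases at once by setting
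$$\widetilde x:=(x,Ux)\in\mathbb C^{2N}.$$
A set $\Gamma\subseteq[\![1:2N]\!]$ is then identified with a pair $(S,T)$ of subsets of $[\![1:N]\!]$. We call it *admissible* if $|S|\le s$ and $|T|\le t$. Its *weight* is $\mathrm{wt}(\Gamma):=|S|/s+|T|/t$. The *defect* of $x$ is
$$\sigma(x):=\min\{\|\widetilde x_{\Gamma^c}\|_2:\Gamma\text{ admissible}\},$$
which vanishes exactly when $x$ is doubly sparse. We start with the classical case of known supports.

**Fact 2.** For each admissible $\Gamma$, there is a subspace $E_\Gamma\subseteq\mathbb C^N$ of dimension at most $2K$ such that $\mathrm{dist}(x,E_\Gamma)\le3\|\widetilde x_{\Gamma^c}\|_2$ for all $x\in\mathbb C^N$.

*Proof.* The matrix $G:=U_{T,S}^*U_{T,S}$ satisfies $0\preceq G\preceq I$ and has trace at most $K$. Let $E_\Gamma\subseteq\mathbb C^S$ be spanned by its eigenvectors with eigenvalue above $1/2$. Then
$$\tfrac12\,\mathrm{dist}(x_S,E_\Gamma)^2\le\langle(I-G)x_S,x_S\rangle=\|(Ux_S)_{T^c}\|_2^2\le\big(\|(Ux)_{T^c}\|_2+\|x_{S^c}\|_2\big)^2\le2\|\widetilde x_{\Gamma^c}\|_2^2.$$
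It remains to add $\|x_{S^c}\|_2$ to the distance. □

To handle unknown supports, we use the norm
$$\|u\|_\star:=\max_{|T|\le24t}\|(Uu)_T\|_2.$$
The product in (2) comes from the next lemma.

**Lemma 3.** Let $\mathcal U$ be a set of $24s$-sparse vectors in the Euclidean unit ball of $\mathbb C^N$. If $\|u-u'\|_\star>1/8$ for all distinct $u,u'\in\mathcal U$, then $|\mathcal U|\le2^h$, where $h:=Cm_{s\&t}$.

*Proof.* Fix a unit vector $w$, let $\varepsilon_1,\dots,\varepsilon_N$ be independent random signs, and set $g:=\mu^{-1}U(\varepsilon_iw_i)_{i=1}^N$. Each $g_j$ is a Rademacher sum of variance at most $1$, so $\mathbb E\exp(|g_j|^2/4)\le2$. By Jensen's inequality,
$$\exp\Big(\frac1{4t}\,\mathbb E\max_{|T|=t}\|g_T\|_2^2\Big)\le\frac1t\sum_{j=1}^N\mathbb E\exp(|g_j|^2/4)\le\frac{2N}t.$$
Hence $\mathbb E\|(\varepsilon_iw_i)_i\|_\star^2\le96\mu^2m_t$. By symmetrization, any random vector $w$ with independent entries satisfies
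$$\mathbb E\|w-\mathbb Ew\|_\star\le20\mu\sqrt{m_t\,\mathbb E\|w\|_2^2}.\tag{3}$$

Set $p:=C_0\mu^2m_t$ for a large absolute constant $C_0$. If $p>1$, then $\|\cdot\|_\star\le\|\cdot\|_2$ and a volume argument give $|\mathcal U|\le\binom Ns^{24}17^{48s}\le\exp(Cpm_s)$, as required. We now assume $p\le1$.

Let $\Omega\subseteq[\![1:N]\!]$ contain each index independently with probability $p$. For $u\in\mathcal U$, round the real and imaginary parts of each entry of $\sqrt s\,u$ to neighboring integers, independently and without bias. The resulting vector $q$ satisfies $\mathbb E\|q\|_2^2\le s+24s/2=13s$. The vector $w:=q_\Omega/(p\sqrt s)$ has independent entries, with $\mathbb Ew=u$ and $\mathbb E\|w\|_2^2\le13/p$. By (3), $\mathbb E\|w-u\|_\star\le1/100$ when $C_0$ is large enough. Markov's inequality shows that, with probability at least $1/2$,
$$\|w-u\|_\star<1/16,\qquad\|q_\Omega\|_2^2\le78ps,\qquad|\Omega|\le6pN.$$

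We use the same $\Omega$ for all $u$, and we fix an outcome for which these inequalities hold for at least half of $\mathcal U$. By the first inequality, the corresponding vectors $q_\Omega$ are distinct. They are points of $\mathbb Z^{2|\Omega|}$ with $\ell_1$-norm at most $78ps$. With $\theta:=s/(eN)$, the number of such points is at most
$$\theta^{-78ps}\sum_{z\in\mathbb Z^{2|\Omega|}}\theta^{\|z\|_1}\le\theta^{-78ps}\Big(\frac{1+\theta}{1-\theta}\Big)^{12pN}\le\exp(92pm_s).$$
The result follows because $pm_s=C_0m_{s\&t}$ and $m_{s\&t}\ge1$. □

For $\eta\ge0$, we define the enlarged model
$$\mathcal M_\eta:=\{x\in\mathbb C^N:\|\widetilde x_{\Gamma^c}\|_2\le\eta\text{ for some }\Gamma\text{ with }\mathrm{wt}(\Gamma)\le12\}.$$

**Proposition 4.** For $0<\eta\le r$, the set $\{x\in\mathcal M_\eta:\|x\|_2\le r\}$ can be covered by at most $(r/\eta)^h$ Euclidean balls of radius $16\eta$.

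*Proof.* Let $x^0\in\mathcal M_\eta$ and $\rho\ge16\eta$. Consider points $x^1,\dots,x^n\in\mathcal M_\eta$ that are within distance $\rho$ of $x^0$ and more than $\rho/2$ apart. Let $(S_i,T_i)$ witness that $x^i\in\mathcal M_\eta$. The vectors $u^i:=(x^i_{S_i}-x^0_{S_0})/(2\rho)$ are $24s$-sparse and lie in the unit ball. For distinct $i,j\ge1$,
$$2\rho\|u^i-u^j\|_\star\ge\|(U(x^i-x^j))_{T_i\cup T_j}\|_2-2\eta\ge\|x^i-x^j\|_2-4\eta>\rho/4.$$
Lemma 3 gives $n\le2^h$. Thus the part of $\mathcal M_\eta$ within distance $\rho$ of $x^0$ is covered by $2^h$ balls of radius $\rho/2$ centered in $\mathcal M_\eta$. We start from $x^0=0$ and $\rho=r$, and we repeat until the radius is at most $16\eta$. This takes at most $\log_2(r/\eta)$ halvings. □

## 3 Number of Possible Supports

Proposition 4 locates the large entries of a doubly sparse vector. However, the entries may occupy up to $s+t$ widely separated scales, and we cannot afford a new covering at each scale. We will show that the choices available at different scales combine into a single packing, so that one covering bounds their total cost.

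Two tools are needed. The first is a version of Proposition 4 that ignores the entries in a given set, however large they are.

**Proposition 5.** Let $P$ be admissible and let $0<\eta\le r$. Consider the vectors $x\in\mathbb C^N$ such that
$$\|\widetilde x_{P^c}\|_2\le r\qquad\text{and}\qquad\|\widetilde x_{\Gamma^c}\|_2\le\eta\ \text{ for some }\Gamma\supseteq P\text{ with }\mathrm{wt}(\Gamma)\le6.$$
They can be split into at most $(2r/\eta)^{Cm_{s\&t}}$ classes so that $\|(\widetilde x-\widetilde x')_{P^c}\|_2\le140\eta$ whenever $x$ and $x'$ are in the same class.

*Proof.* By Fact 2, we can write $x=a+b$ with $a\in E_P$ and $\|b\|_2\le3r$. Then $\|\widetilde a_{P^c}\|_2\le r+3\sqrt2\,r\le6r$. The vectors $\widetilde a_{P^c}$ lie in a space of real dimension at most $4K$. We can therefore form at most $(1+24r/\eta)^{4K}$ groups, within each of which $\|(\widetilde a-\widetilde a')_{P^c}\|_2\le\eta$.

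Fix a member $x^0=a^0+b^0$ of a group, with associated set $\Gamma^0$. For any $x$ in that group, the vector $b-b^0=(x-x^0)-(a-a^0)$ has norm at most $6r$. It belongs to $\mathcal M_{3\eta}$, as witnessed by $\Gamma\cup\Gamma^0$. Proposition 4 splits the group into at most $(2r/\eta)^h$ classes, within each of which $\|b-b'\|_2\le96\eta$. In such a class, $\|(\widetilde x-\widetilde x')_{P^c}\|_2\le\eta+96\sqrt2\,\eta\le140\eta$. The count follows from $K\le m_{s\&t}$. □

The second tool is a Sauer–Shelah lemma for partially specified sets, due to Alon, Hanneke, Holzman, and Moran [1]. We recall its short proof. Let $\mathcal H$ be a collection of pairs $(F,\Gamma)$ with $F\subseteq\Gamma\subseteq[\![1:2N]\!]$. We say that $\mathcal H$ *shatters* a set $J$ if, for every $I\subseteq J$, some pair in $\mathcal H$ satisfies
$$I\subseteq F\qquad\text{and}\qquad(J\setminus I)\cap\Gamma=\emptyset.\tag{4}$$

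**Lemma 6.** If $\mathcal H$ shatters no set of size $n+1$, then there is a list of at most $\exp(CnL^2)$ sets such that every $(F,\Gamma)\in\mathcal H$ satisfies $F\subseteq Q\subseteq\Gamma$ for some $Q$ in the list.

*Proof.* Let $\mathrm{sh}(\mathcal H)\le(2N+1)^n$ be the number of shattered sets. For an index $i$, let $\mathcal H^+$ and $\mathcal H^-$ consist of the pairs with $i\in F$ and with $i\notin\Gamma$, respectively. Neither shatters a set containing $i$, and if both shatter $J$, then $\mathcal H$ shatters $J\cup\{i\}$. Hence $\mathrm{sh}(\mathcal H)\ge\mathrm{sh}(\mathcal H^+)+\mathrm{sh}(\mathcal H^-)$.

Given a pair $(F,\Gamma)$, we build $Q$ by scanning the indices. By default, $i$ is placed in $Q$ if and only if $\mathrm{sh}(\mathcal H^+)\ge\mathrm{sh}(\mathcal H^-)$. If this decision would violate $F\subseteq Q\subseteq\Gamma$, we reverse it and replace $\mathcal H$ by whichever of $\mathcal H^\pm$ contains the pair. Each reversal at least halves $\mathrm{sh}(\mathcal H)$, which remains at least $1$. So there are at most $n\log_2(2N+1)$ reversals, and their positions determine $Q$. □

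**Theorem 7.** There is a family $\mathcal G$ of admissible sets, with
$$\ln|\mathcal G|\le Cm_{s\&t}L^3\le CKL^5,$$
such that every $x\in\mathbb C^N$ satisfies
$$\|\widetilde x_{\Gamma^c}\|_2\le141\,\sigma(x)\qquad\text{for some }\Gamma\in\mathcal G.\tag{5}$$
Moreover, $\mathcal G$ contains $\mathrm{supp}(\widetilde x)$ for every doubly sparse $x$.

Together with Fact 2, this gives the subspaces announced in the introduction, namely the $E_\Gamma$ with $\Gamma\in\mathcal G$.

*Proof.* For each $z\in\mathbb C^N$, fix an admissible set $\Gamma(z)\subseteq\mathrm{supp}(\widetilde z)$ that attains $\sigma(z)$, with the same choice for all positive multiples of $z$. Set $\tau:=(20N)^{-2}$. We describe a procedure that reveals $\Gamma(x)$ gradually, and then we count its outcomes.

*Step 1: states.* A *state* is a pair $(P,Z)$ of subsets of $[\![1:2N]\!]$, recording indices known to be inside and outside $\Gamma(x)$. A vector $z$ is *active* at this state if
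$$P\subseteq\Gamma(z),\qquad Z\cap\Gamma(z)=\emptyset,\qquad\sigma(z)<\tau^2\|\widetilde z_{P^c}\|_\infty.$$
For an active $z$, we define
$$F(z):=\{i\notin P:|\widetilde z_i|\ge\tau\|\widetilde z_{P^c}\|_\infty\},\qquad F^+(z):=\{i\notin P:|\widetilde z_i|\ge\tau^2\|\widetilde z_{P^c}\|_\infty\}.$$
The entries outside $\Gamma(z)$ have modulus at most $\sigma(z)$, so $\emptyset\ne F(z)\subseteq F^+(z)\subseteq\Gamma(z)$.

The *rivals* of an active $x$ are the active vectors $z$ with $\mathrm{wt}(F^+(z))\le\mathrm{wt}(F^+(x))$. They include $x$ itself. Let $n(x)$ be the largest size of a set $J$ that is disjoint from $\Gamma(x)$ and is shattered by the pairs $(F(z),\Gamma(z))$ of the rivals of $x$. All these notions depend on the state.

*Step 2: the procedure.* Given $x$, we start from $(\emptyset,\emptyset)$. As long as $x$ is active, we make one of the following two moves.

If $n(x)=0$, we make a *free move*. Let $z^*$ be an active vector minimizing $\mathrm{wt}(F^+(z^*))$, chosen as a function of the state alone. Then $F(z^*)\subseteq\Gamma(x)$, since otherwise the rivals $z^*$ and $x$ would shatter a singleton outside $\Gamma(x)$. We add $F(z^*)$ to $P$.

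If $n(x)=n\ge1$, we make a *move of cost $n$*. Group the active vectors $z$ with $n(z)=n$ according to the value of $\mathrm{wt}(F^+(z))$. There are at most $(N+1)^2$ groups, and the members of a group are rivals of one another. A group cannot shatter a set of size $n+1$, because the member $z$ realizing $I=\emptyset$ in (4) would then have $n(z)\ge n+1$. Applying Lemma 6 to each group yields a list of at most $\exp(CnL^2)$ sets, which depends only on the state and on $n$. It contains a set $Q$ with $F(x)\subseteq Q\subseteq\Gamma(x)$. We add $Q$ to $P$, and we add to $Z$ a set $J$ of size $n$ as in the definition of $n(x)$.

Both moves strictly enlarge $P$, and they preserve $P\subseteq\Gamma(x)$ and $Z\cap\Gamma(x)=\emptyset$. The procedure therefore stops after at most $2N$ moves, with a final set $P$ such that
$$P\subseteq\Gamma(x)\qquad\text{and}\qquad\|\widetilde x_{P^c}\|_\infty\le\tau^{-2}\sigma(x).\tag{6}$$

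*Step 3: the total cost.* Number the moves of positive cost by $\ell=1,\dots,q$. Let $(P_\ell,Z_\ell)$ be the state just before move $\ell$, and let $n_\ell$, $J_\ell$, $F^+_\ell$ be the values of $n(x)$, $J$, $F^+(x)$ at that move. We claim that
$$n_1+\dots+n_q\le Cm_{s\&t}L.\tag{7}$$

Each of these moves puts $F(x)$ into $P$, so it multiplies $\|\widetilde x_{P^c}\|_\infty$ by a factor less than $\tau$. Hence $F^+_\ell\subseteq P_{\ell+2}$ whenever $\ell+2\le q$, and an index belongs to at most two of the sets $F^+_\ell$. It follows that
$$\sum_{\ell=1}^q\mathrm{wt}(F^+_\ell)\le2\,\mathrm{wt}(\Gamma(x))\le4.\tag{8}$$

For each $\ell$ and each $I\subseteq J_\ell$, choose a rival $z^{\ell,I}$ of $x$ at the state $(P_\ell,Z_\ell)$ that realizes (4). Normalize it so that $\|\widetilde z^{\,\ell,I}_{P_\ell^c}\|_\infty=1$. To each of the $2^{n_1+\dots+n_q}$ sequences $\mathbf I=(I_1,\dots,I_q)$, we associate
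$$z^{\mathbf I}:=z^{1,I_1}+\dots+z^{q,I_q}.$$

Set $r:=(2N)^{3/2}$ and $\eta:=r\tau^2$. Since every $P_\ell$ is contained in $\Gamma(x)$ and $q\le2N$, we have $\|\widetilde z^{\,\mathbf I}_{\Gamma(x)^c}\|_2\le r$. Next, consider the set $\Gamma(x)\cup\bigcup_\ell F^+(z^{\ell,I_\ell})$, where each $F^+$ is taken at its own state. By (8) and the definition of rivals, it has weight at most $6$. Outside this set, every summand has entries of modulus below $\tau^2$, so $\widetilde z^{\,\mathbf I}$ has Euclidean norm at most $\eta$ there. Thus Proposition 5, with $\Gamma(x)$ in place of $P$, applies to all the vectors $z^{\mathbf I}$.

We now show that distinct sequences fall in distinct classes. Let $\ell$ be the first position where $\mathbf I$ and $\mathbf I'$ differ. Exchanging them if necessary, pick $j\in I_\ell\setminus I'_\ell$, and recall that $j\notin\Gamma(x)$. Consider the $j$th entry of $\widetilde z^{\,\mathbf I}-\widetilde z^{\,\mathbf I'}$.

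- The summands before position $\ell$ cancel.
- The summand $z^{\ell,I_\ell}$ contributes a term of modulus at least $\tau$.
- Every other summand $z$ satisfies $j\notin\Gamma(z)$, so it contributes at most $\sigma(z)<\tau^2$. For $z^{\ell,I'_\ell}$ this follows from (4), and for later summands it follows from $J_\ell\subseteq Z_{\ell'}$ when $\ell'>\ell$.

Therefore, by the choice of $\tau$,
$$\|(\widetilde z^{\,\mathbf I}-\widetilde z^{\,\mathbf I'})_{\Gamma(x)^c}\|_2\ge\tau-4N\tau^2>140\eta.$$
Proposition 5 gives $2^{n_1+\dots+n_q}\le(2\tau^{-2})^{Cm_{s\&t}}$, which proves (7).

*Step 4: counting.* A free move is determined by the state. A move of cost $n\ge1$ is specified by its position in the run, the number $n$, the set $J$, and the rank of $Q$ in the list. This takes at most $CnL^2$ bits. Recording the total number of moves takes another $CL$ bits. By (7), at most $\exp(Cm_{s\&t}L^3)$ final sets $P$ occur as $x$ ranges over $\mathbb C^N$. We put all of them in $\mathcal G$. When $\sigma(x)=0$, (6) gives $P=\mathrm{supp}(\widetilde x)$, which settles the doubly sparse case.

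By homogeneity, it remains to treat $\sigma(x)=1$. By (6), the vectors with $\sigma(x)=1$ and a given final set $P$ satisfy the hypotheses of Proposition 5 with $r=\sqrt{2N}\,\tau^{-2}$ and $\eta=1$. They therefore split into at most $\exp(Cm_{s\&t}L)$ classes. We choose one such vector $x'$ in each class and add $\Gamma(x')$ to $\mathcal G$. Since $P\subseteq\Gamma(x')$, every $x$ in that class satisfies $\|\widetilde x_{\Gamma(x')^c}\|_2\le140+1$. This proves (5) with the stated bound on $|\mathcal G|$. □

## 4 Sufficient Number of Measurements

We now prove the two upper bounds of Theorem 1. The first needs only Proposition 4. It assumes $m\le N$, since otherwise the identity matrix can be used.

**Theorem 8.** Let $A\in\mathbb R^{m\times N}$ have independent zero-mean Gaussian entries of variance $1/m$, where $Cm_{s\&t}\le m\le N$. With probability at least $1-2e^{-cm}$, the matrix $A$ is noninflating with $\kappa=3/2$, and there is a map $\Delta$ such that
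$$\|x-\Delta(Ax+e)\|_2\le4\|e\|_2+C\sqrt{N/m}\;\sigma(x)\qquad\text{for all }x\in\mathbb C^N,\ e\in\mathbb C^m.$$

*Proof.* Set $\eta:=c_0\sqrt{m/N}$ for a small absolute constant $c_0$. Let $\mathcal T\subseteq\mathbb R^N$ consist of the real parts of the vectors of $\mathcal M_\eta$ with norm at most $1$. This set is symmetric and also contains their imaginary parts. For every $\eta'\in[\eta,1]$, Proposition 4 covers $\mathcal T$ by $(1/\eta')^h$ balls of radius $16\eta'$. Dudley's chaining bound, stopped at radius $16\eta$, shows that the Gaussian width of $\mathcal T$ satisfies
$$w(\mathcal T)\le C\sqrt h+C\eta\sqrt N.$$
By the matrix deviation inequality [11], with probability at least $1-2e^{-u^2}$,
$$\sup_{v\in\mathcal T}\big|\|Av\|_2-\|v\|_2\big|\le C\,\frac{w(\mathcal T)+u}{\sqrt m}.$$
With $u=c\sqrt m$ and suitable constants, the right-hand side is at most $1/4$. Treating real and imaginary parts separately, we get $1/2\le\|Av\|_2\le3/2$ for all unit vectors $v\in\mathcal M_\eta$. In particular, $A$ is noninflating.

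For any $x,z\in\mathbb C^N$, the difference $x-z$ belongs to $\mathcal M_{\sigma(x)+\sigma(z)}$. So either $\eta\|x-z\|_2\le\sigma(x)+\sigma(z)$, or the normalized difference lies in $\mathcal M_\eta$ and $\|x-z\|_2\le2\|A(x-z)\|_2$. In both cases, for any $y\in\mathbb C^m$,
$$\|x-z\|_2\le2f(x)+2f(z),\qquad\text{where}\quad f(z):=\|Az-y\|_2+\sigma(z)/\eta.$$
This inequality shows that the continuous function $f$ is coercive. Taking $\Delta(y)$ to be a minimizer of $f$ gives $\|x-\Delta(y)\|_2\le4f(x)$, which is the claim for $y=Ax+e$. □

The efficient scheme is based on the following observation. Since $Ux$ is $t$-sparse, about $N\mu^2t$ random entries of $x$ determine $x$. Since $x$ is $s$-sparse, only about a fraction $s/N$ of these entries are nonzero, so the sample can be compressed a second time. Theorem 7 makes the latter statement true for all $x$ at once.

With large absolute constants $C_1$ and $C_2$, set
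$$M:=\lceil C_1N\mu^2tL^5\rceil,\qquad k:=\lceil6Ms/N\rceil,\qquad m:=\lceil C_2k\ln(eN/s)\rceil\le CKL^6.$$
We assume $M\le N$. Otherwise $m_s\le C_1KL^6$, and ordinary sparse recovery already gives the bound in Theorem 1. Draw $i_1,\dots,i_M$ independently and uniformly from $[\![1:N]\!]$, and define
$$Rx:=\sqrt{N/M}\,(x_{i_1},\dots,x_{i_M}).$$
Independently, let $B\in\mathbb R^{m\times M}$ have independent zero-mean Gaussian entries of variance $1/m$. The measurement matrix is $A:=BR$. Below, $\Phi:=RU^*$, and $H_k$ keeps $k$ entries of largest modulus and sets the others to zero.

> **Two-pass iterative hard thresholding**
>
> *Input:* matrices $B,R,U$, measurements $y$, levels $k,t$, number of iterations $n$.
>
> *Initialization:* $w^0=0\in\mathbb C^M$ and $z^0=0\in\mathbb C^N$.
>
> *First pass:* $w^{j+1}=H_k\big(w^j+B^*(y-Bw^j)\big)$ for $0\le j<n$.
>
> *Second pass:* $z^{j+1}=H_t\big(z^j+\Phi^*(w^n-\Phi z^j)\big)$ for $0\le j<n$.
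>
> *Output:* $x^\sharp=U^*z^n$.

**Theorem 9.** With probability at least $0.99$, the matrix $A=BR$ is noninflating with $\kappa=5/4$, and for all $x\in\mathbb C^N$, $e\in\mathbb C^m$, and $n\ge1$, the output for $y=Ax+e$ satisfies
$$\|x-x^\sharp\|_2\le25\|e\|_2+C\sqrt{N/K}\;\sigma(x)+7\cdot2^{-n}\|x\|_2.\tag{9}$$
For each fixed $x$, with probability at least $0.98$, estimate (9) holds without the factor $\sqrt{N/K}$.

In particular, any cluster point of the outputs as $n\to\infty$ satisfies (1) with $D=25$.

*Proof.* We first check that the following four events hold together with probability at least $0.99$. Here $\delta_k$ denotes the restricted isometry constant of order $k$. We use the Chernoff bound $\mathbb P(X\ge a)\le2^{-a}$, valid for binomial $X$ and $a\ge6\,\mathbb EX$.

(a) *For every $(S,T)\in\mathcal G$, at most $k$ of the samples fall in $S$.* By Theorem 7, the failure probability is at most $|\mathcal G|2^{-k}\le\exp(CKL^5)\,2^{-6C_1KL^5}$.

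(b) *$\delta_{3t}(\Phi)\le1/4$.* By [8, Theorem 12.31], this holds with probability at least $1-N^{-\ln^3N}$ as soon as $M\ge CN\mu^2t\ln^4N$. Note that $N\ge M\ge C_1$ is large.

(c) *$\delta_{3k}(B)\le1/4$ and $\|B\|_{2\to2}^2\le C(1+M/m)$.* These standard Gaussian estimates [8, Chapter 9] fail with probability at most $Ce^{-cm}$, because $M/k\le N/s$ and $C_2$ is large.

(d) *No index is sampled more than $CL$ times.* This follows from the Chernoff bound and $M\le N$.

Since $M,m\ge KL$, events (c) and (d) give
$$\|R\|_{2\to2}^2+\|A\|_{2\to2}^2\le CLN\Big(\frac1M+\frac1m\Big)\le\frac{CN}K.\tag{10}$$
If $x$ is doubly sparse, then $Rx=\Phi Ux$ is $k$-sparse by (a). Hence $\|Ax\|_2\le(5/4)\|x\|_2$ by (b) and (c).

We next recall the basic estimate for iterative hard thresholding, see the proof of [7, Theorem 6] with $d=0$. If $\delta_{3k}(\Psi)\le1/4$ and $v$ is $k$-sparse, then the iterates computed from the data $\Psi v+f$ obey $\|v-v^{j+1}\|_2\le\frac12\|v-v^j\|_2+\sqrt5\,\|f\|_2$. Starting from $v^0=0$, this gives
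$$\|v-v^n\|_2\le2^{-n}\|v\|_2+5\|f\|_2.\tag{11}$$

Given any $x$, choose $(S,T)\in\mathcal G$ as in (5), and set $x':=x_{S^c}$ and $x'':=U^*((Ux)_{T^c})$. Both vectors have norm at most $141\sigma(x)$. We have
$$y=B(Rx_S)+Ax'+e,\qquad Rx_S=\Phi((Ux)_T)+R(x''-x').$$
The vector $Rx_S$ is $k$-sparse by (a), and its norm is at most $\sqrt{5/4}\,\|x\|_2+\|R(x''-x')\|_2$. Applying (11) to the two passes yields
$$\|Rx_S-w^n\|_2\le2^{-n}\|Rx_S\|_2+5\|Ax'+e\|_2,$$
$$\|(Ux)_T-z^n\|_2\le2^{-n}\|x\|_2+5\|Rx_S-w^n\|_2+5\|R(x''-x')\|_2.$$
Combining these, we obtain
$$\|x-x^\sharp\|_2\le7\cdot2^{-n}\|x\|_2+25\|e\|_2+25\|Ax'\|_2+10\|R(x''-x')\|_2+\|x''\|_2.$$
Estimate (9) now follows from (10). For a fixed $x$, the vectors $x'$ and $x''$ are deterministic, and $\mathbb E\|Av\|_2^2=\mathbb E\|Rv\|_2^2=\|v\|_2^2$ for every fixed $v$. Using Markov's inequality in place of (10) gives the last assertion. □

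## 5 Necessary Number of Measurements

In this section, $N,s,t$ are powers of two with $st\ge N$. The matrix $U$ is the Fourier transform on $\mathbb Z/N\mathbb Z$ or on $\mathbb F_2^{\log_2N}$, and $K=st/N$. We use the fact that a vector is constant on the cosets of a subgroup $\Lambda$ if and only if its transform is supported on the annihilator $\Lambda^\perp$, which has size $N/|\Lambda|$.

**Theorem 10.** If $A\in\mathbb C^{m\times N}$ and $\Delta$ satisfy (1), then
$$m\ge c'K\ln\left(\frac{eN}{\min\{s,t\}}\right).\tag{12}$$
For the Walsh–Hadamard matrix, one also has $m\ge c'\ln(eN/s)\ln(eN/t)$. The constant $c'>0$ depends only on $\kappa$ and $D$.

*Proof.* Take a subgroup $\Lambda$ of size $N/t$. A vector that is constant on its $t$ cosets and nonzero on at most $K$ of them is doubly sparse. The model therefore contains a linear isometric copy of the $K$-sparse vectors of $\mathbb C^t$. By [7, Theorem 8] with $d=0$, robust recovery of these from noninflating measurements requires
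$$m\ge c'K\ln(et/K)=c'K\ln(eN/s).$$
Exchanging the roles of $x$ and $Ux$ gives $m\ge c'K\ln(eN/t)$, and (12) follows.

For the Walsh–Hadamard matrix, we use indicators of subspaces, as in [9]. By counting graphs of linear maps, there are at least $2^{\log_2(s)\log_2(N/s)}$ subspaces of size $s$. Their normalized indicators are doubly sparse, because $N/s\le t$. They are at mutual distance at least $1$, because two distinct such subspaces share at most half of their points. By (1), the balls of radius $1/(3D)$ around their images under $A$ are disjoint and lie in the centered ball of radius $\kappa+1/(3D)$. Comparing volumes gives
$$2m\log_2(1+3\kappa D)\ge\log_2(s)\log_2(N/s)\ge\log_2(N/t)\log_2(N/s).$$
Adding (12) yields the second bound. □

This completes the proof of Theorem 1. The first construction also gives $\binom tK\ge(N/s)^K$ distinct supports, so the exponent in Theorem 7 is optimal up to logarithmic factors when $s\le N/2$.

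Our last result concerns stability, and it adapts an argument of Cohen, Dahmen, and DeVore [4]. We write $\sigma_s(x)_1$ for the $\ell_1$-distance from $x$ to the set of $s$-sparse vectors.

**Proposition 11.** Let $A\in\mathbb C^{m\times N}$ with $m\le N/2$, and let $\Delta$ be any map. If $\|x-\Delta(Ax)\|_2\le D\sigma(x)$ for all $x\in\mathbb C^N$, then $D\ge\frac12\sqrt{N/m}$. If instead
$$\|x-\Delta(Ax)\|_2\le D\left(\frac{\sigma_s(x)_1}{\sqrt s}+\frac{\sigma_t(Ux)_1}{\sqrt t}\right)\qquad\text{for all }x\in\mathbb C^N,\tag{13}$$
then $m\ge\min\{s,t\}/(8D^2)$.

*Proof.* Take a subgroup of size $s$ and translate its normalized characters to each of its cosets. This gives an orthonormal basis of $\mathbb C^N$ made of doubly sparse vectors. Let $\Pi$ be the orthogonal projection onto $(\ker A)^\perp$. Its trace is at most $m$, so some basis vector $x$ satisfies $\|\Pi x\|_2^2\le m/N$. The vector $v:=x-\Pi x$ lies in $\ker A$ and obeys
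$$\|v\|_2\ge1/\sqrt2,\qquad\sigma(v)\le\sqrt{2m/N},\qquad\sigma_s(v)_1\le\sqrt m,\qquad\sigma_t(Uv)_1\le\sqrt m.$$
Either hypothesis forces $\Delta(0)=0$, and applying it to $v$ gives the corresponding conclusion. □

Thus the dependence on the defect is optimal in Theorem 8, and optimal up to logarithmic factors in (9). Moreover, under the customary requirement (13), no algorithm gains more than a logarithmic factor from the second structure. Under the robustness requirement (1) of [7], the two compression ratios multiply.

## References

[1] N. Alon, S. Hanneke, R. Holzman, and S. Moran, A theory of PAC learnability of partial concept classes. In: IEEE Symposium on Foundations of Computer Science (FOCS), 2021.

[2] S. Bahmani and J. Romberg, Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements. Information and Inference, 5(3), 331–351, 2016.

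[3] B. Carl, Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. Annales de l'Institut Fourier, 35(3), 79–118, 1985.

[4] A. Cohen, W. Dahmen, and R. DeVore, Compressed sensing and best $k$-term approximation. Journal of the American Mathematical Society, 22(1), 211–231, 2009.

[5] D. Donoho and P. Stark, Uncertainty principles and signal recovery. SIAM Journal on Applied Mathematics, 49(3), 906–931, 1989.

[6] M. Elad and A. Bruckstein, A generalized uncertainty principle and sparse representation in pairs of bases. IEEE Transactions on Information Theory, 48(9), 2558–2567, 2002.

[7] S. Foucart, M. Minner, and T. Needham, Sparse disjointed recovery from noninflating measurements. Applied and Computational Harmonic Analysis, 39(3), 558–567, 2015.

[8] S. Foucart and H. Rauhut, A Mathematical Introduction to Compressive Sensing. Birkhäuser, 2013.

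[9] I. Haviv and O. Regev, The list-decoding size of Fourier-sparse Boolean functions. ACM Transactions on Computation Theory, 8(3), 2016.

[10] H. Landau and H. Pollak, Prolate spheroidal wave functions, Fourier analysis and uncertainty III. Bell System Technical Journal, 41(4), 1295–1336, 1962.

[11] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, A simple tool for bounding the deviation of random matrices on geometric sets. In: Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 2169, 277–299, 2017.

[12] S. Oymak and B. Hassibi, Recovering jointly sparse signals via joint basis pursuit. arXiv:1202.3531, 2012.

[13] S. Oymak, A. Jalali, M. Fazel, Y. Eldar, and B. Hassibi, Simultaneously structured models with application to sparse and low-rank matrices. IEEE Transactions on Information Theory, 61(5), 2886–2908, 2015.

[14] T. Tao, An uncertainty principle for cyclic groups of prime order. Mathematical Research Letters, 12(1), 121–127, 2005.
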